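# Global Convergence of Joint Memory and Policy Search under Imperfect Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— A recurrent policy for a partially observed Markov Decision Process (POMDP) must learn both what to remember and how to act, and the joint problem is non-convex. We show that a coordinate-wise search nevertheless reaches the global optimum. Start from a random Echo State Network with separate weights at each time. Going forward in time, move each memory update to any critical point of the return, under an arbitrarily small quadratic penalty on the state. Going backward, make each decision rule greedy. For almost every initialization, the result is optimal among all history-dependent policies once the width exceeds $n+2$, where $n$ is the Hausdorff dimension of the conditional laws of the future. Thus $S+2$ neurons suffice for $S$ hidden states and arbitrary continuous observations. No observability, mixing or filter stability is assumed. With the one-step log-likelihood in place of the return, every width above $n$ yields an exact information state, and width $n$ can fail. These results use exact conditional expectations. We also prove that a sampled version of the likelihood scheme converges to the optimal value, and give a rate for smooth models.**

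## I. Introduction

An agent acts for $H$ steps in an environment whose state it cannot see. At time $t$ it chooses $u_t$ from a finite set $\mathscr U\subset[-1,1]$ and receives an observation $o_{t+1}\in[-1,1]^d$, whose first coordinate is the reward $r_t$. Unbounded measurements can be mapped injectively into this cube. Write $z_{t+1}=(u_t,o_{t+1})$ and $h_t=(z_1,\dots,z_t)$. We allow any Borel kernels $P(do_{t+1}\mid h_t,u_t)$, so the hidden state space is unrestricted. For $\gamma\in(0,1]$, the goal is to attain

$$J_{opt}=\sup_\pi J(\pi),\qquad J(\pi)=\mathbb E_\pi[G],\qquad G=\sum_{t=0}^{H-1}\gamma^t r_t, \tag{1}$$

where $\pi$ ranges over all history-dependent policies.

A practical agent replaces $h_t$ by a recursively updated vector $x_t\in\mathbb R^a$. If $x_t$ predicts rewards and observations well, little value is lost [2]. Bhatt, Mao, Koppel and Başar [1] construct such a vector by fitting an Echo State Network (ESN) against a kernel density estimate, and then apply actor-critic. Their representation bound contains the smallest risk attainable in the model class, and their policy guarantee is stationarity. They close by asking for global convergence of procedures that search jointly over representation and policy.

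Existing analyses of finite windows and recurrent networks retain error terms for the memory or the function class [3]–[5]. Joint gradient ascent on memory and policy is studied in [6]. Local improvement of finite-state controllers can stop at suboptimal controllers [7]. Global results are known for linear systems. Minimal stationary points of the linear-quadratic-Gaussian cost are optimal [8], regularized gradient descent finds the Kalman filter [9], and several linear prediction problems are solvable by local methods [10], [11].

The closest nonlinear methods are [12], [13]. They train a filter forward in time by regression on chosen statistics of the future, which are assumed sufficient. We borrow their forward order, and we take the backward order from [14]. Random projections and random predictions of the future appear in [15], [16], and [17] interprets recurrent states as value gradients. For nonlinear systems, we know of no earlier proof that optimizing the return or the one-step likelihood over a recurrent memory reaches the global optimum from a generic start.

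**Main Contributions.**

1) One forward and one backward sweep on the return give a globally optimal policy from almost every initialization (Theorem 1). No model, hidden-state label or auxiliary prediction target is used.

2) One forward sweep on the likelihood gives an exact information state (Theorem 2). Its width need only exceed by one that of any information state with a Lipschitz decoder, and this extra neuron can be necessary (Theorem 3).

3) With conditional expectations replaced by local averages, the likelihood scheme converges to $J_{opt}$ with no residual approximation error (Theorem 4).

The proofs show that the untrained later layers behave like a strictly proper scoring rule [18]: the first-order condition forces the memory to reveal the forecast. The dimension count descends from the embedding theorems [19], [20] and the analytic arguments of [21], [22]. We extend it to tests that share parameters, as the gradient coordinates of a deep network do.

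## II. Information States

Let $\mathbb P$ be the law of an episode under independent uniform actions, and $\mathbb E$ its expectation. Every policy has $\mathbb P_\pi\le|\mathscr U|^H\,\mathbb P$. Hence anything that holds $\mathbb P$-almost surely holds under every policy.

Following the predictive-state viewpoint [23], let $p_t$ be the conditional law of $(z_{t+1},\dots,z_H)$ given $h_t$ under $\mathbb P$.

**Definition 1.** *(Information State)* A Borel recursion $x_t=F_t(x_{t-1},z_t)$, with $x_0=0$, is an information state if each $p_t$ is almost surely a Borel function of $x_t$.

Such a state predicts rewards and observations with zero error in the sense of [1], [2].

### A. Predictive Dimension

Give signed measures the bounded-Lipschitz norm
$$\|\nu\|=\sup\{\nu(\psi):\ |\psi|\le1,\ \mathrm{Lip}(\psi)\le1\}.$$
It is dominated by the total variation norm.

**Definition 2.** *(Predictive Dimension)* The predictive dimension $n$ is the least number such that each $p_t$ lies almost surely in a Borel set of Hausdorff dimension at most $n$.

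If $p_t$ is a locally Lipschitz function of some statistic in $\mathbb R^k$, then $n\le k$. If it is a $\rho$-Hölder function, then $n\le k/\rho$. The algorithms are not told what that statistic is.

### B. Echo State Networks

Fix a leak $\beta\in(0,1]$ and put $Y_t=(x_{t-1},z_t)$. The initial memory consists of the *layers*

$$x_t=(1-\beta)x_{t-1}+\beta\tanh(W_tY_t+c_t),\qquad 1\le t<H. \tag{2}$$

Each time $0\le t<H$ also has a *head*

$$s_t(x,y)=\sum_{i=1}^a R_{t,i}\tanh\big(\omega_{t,i}\cdot(x,y)+e_{t,i}\big). \tag{3}$$

The vector $\theta$ collects all these weights. It ranges over the open set $\Theta$ on which $\sum_i|R_{t,i}|<1/2$ for all $t$. "Almost every" refers to Lebesgue measure, so it covers every random initialization with a density.

We consider two objectives.

* **Return.** The head reads $y_t=u_t$ and defines the decision rule
$$\pi_t(u\mid x)=\frac{1+s_t(x,u)-\bar s_t(x)}{|\mathscr U|}, \tag{4}$$
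where $\bar s_t$ is the average of $s_t$ over $\mathscr U$. Every action has positive probability. The objective is $G$, and episodes follow the current network.
* **Likelihood.** The head reads $y_t=z_{t+1}$ and defines a density $q_t(o\mid x,u)\propto\exp s_t(x,(u,o))$ on the cube. The objective is $\sum_t\log q_t(o_{t+1}\mid x_t,u_t)$, and episodes follow $\mathbb P$. The true observation law need not belong to this family or have a density.

### C. A Forward Sweep over the Memory

Algorithm 1 optimizes one layer at a time, treating it as a free function of its input.

---
**Algorithm 1** Forward Sweep

**Input:** Initial weights $\theta$, an objective, and a penalty $\kappa>0$.

**For** $t=1,\dots,H-1$ **do**:

1. Let $\Phi_t(x\mid y)$ be the conditional expectation of the objective given $Y_t=y$, when $x_t$ is set to $x$ and all other layers and heads keep their current values.
2. Replace layer $t$ by any Borel map $F_t$ satisfying
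$$\nabla_x\Phi_t(F_t(y)\mid y)=\kappa F_t(y). \tag{5}$$

**Output:** The recursion $x_t=F_t(x_{t-1},z_t)$.

---

Equation (5) is the first-order condition for $\Phi_t(x\mid y)-\kappa|x|^2/2$. Since $\Phi_t$ is bounded and smooth in $x$, a maximizer exists and can be selected measurably. Any local maximizer or saddle point is equally acceptable.

## III. Policy Search using the Learned Memory

We next improve the decision rules, last to first. After a likelihood sweep, we start from the uniform rules.

---
**Algorithm 2** Backward Sweep

**Input:** The output of Algorithm 1 and the initial decision rules.

**For** $t=H-1,\dots,0$ **do**: with $\pi$ the current policy, replace $\pi_t$ by a Borel choice from
$$\operatorname{argmax}_{u\in\mathscr U}\ \mathbb E_\pi[G\mid x_t=x,\ u_t=u]. \tag{6}$$

**Output:** A deterministic recurrent policy.

---

**Theorem 1** (Policy Search)**.** *Let $a>n+2$ and $\kappa>0$. For almost every $\theta\in\Theta$, Algorithm 1 with the return objective, followed by Algorithm 2, outputs a policy with $J(\pi)=J_{opt}$. This holds for all choices of solutions in (5) and maximizers in (6).*

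Bad fixed points exist at every width. If all $R_{t,i}$ vanish, then (5) forces $x_t=0$ and the policy remains open-loop. Theorem 1 says that the initializations which lead the sweeps to any suboptimal policy form a null set.

## IV. Convergence Analysis

The likelihood objective recovers the entire predictive law, with two fewer neurons.

**Theorem 2** (Exact Information State)**.** *Let $a>n$ and $\kappa>0$. For almost every $\theta\in\Theta$, and all choices of solutions in (5), Algorithm 1 with the likelihood objective outputs an information state. Algorithm 2 then outputs an optimal policy.*

In particular, the conditional law of $o_{t+1}$ given $(x_t,u_t)$ equals its conditional law given $(h_t,u_t)$. Refitting the heads nonparametrically therefore gives the best history-dependent predictor.

An information state whose map to $p_t$ is Lipschitz has width at least $n$. The remaining gap cannot be closed for Algorithm 1.

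**Theorem 3** (Sharp Width)**.** *For every integer $n\ge1$ and every $\kappa>0$, there is an environment of predictive dimension $n$ in which the likelihood sweep with $a=n$ fails to output an information state on a nonempty open set of initializations.*

Theorem 2 also has a time-invariant form.

**Corollary 1.** *Consider an infinite horizon with $\gamma<1$. Let $p_t$ now be the conditional law of the next $L$ steps, with predictive dimension $n<a$. Suppose $p_t$ determines the law of the whole future through a Borel map that does not depend on $t$. At every $t$, form (5) from the likelihood of the next $L$ steps under one fixed initial network, and select the solution by one fixed Borel rule applied to their conditional law. For almost every such network, the output is an information state with a time-invariant recursion, and some stationary policy of this state is optimal.*

We now estimate the conditional expectations from data. For $w=(z_{t+1},\dots,z_H)$, run the initial network on $w$ from $x_t=x$, and let

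$$V_t(x;w)=\sum_{k=t}^{H-1}\log q_k(o_{k+1}\mid x_k,u_k),\qquad \Psi_t(x;w)=V_t(x;w)-\frac\kappa2|x|^2. \tag{7}$$

**Assumption 1.** For all $t$, all $w$ and all $|x|\le1$, both $|\nabla_xV_t|$ and $\|\nabla_x^2V_t\|$ are at most $\kappa/2$.

This condition involves only the initial network, and holds when the $R_{t,i}$ are small enough. It makes $\Psi_t$ strongly concave on the unit ball.

The *sampled sweep* divides each state and observation coordinate into intervals of length at most $\eta$, keeping different actions in different cells. Each fit below uses $N$ fresh episodes from $\mathbb P$, and empty cells receive the value zero.

* For $t=1,\dots,H-1$, the value of $\hat F_t$ on a cell maximizes the average of $\Psi_t(x;w)$ over $|x|\le1$. The average is over episodes whose $(\hat x_{t-1},z_t)$ lies in the cell.
* For $t=H-1,\dots,0$, with $\hat Q_H=0$, the value of $\hat Q_t$ on a cell of $(\hat x_t,u_t)$ is the average of $r_t+\gamma\max_u\hat Q_{t+1}(\hat x_{t+1},u)$.

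The output $\hat\pi$ is greedy for $\hat Q$. Every continuous optimization in this procedure is strongly concave. A rate requires some smoothness of the environment.

**Assumption 2.** For each $t$ we have $p_t=P^t_{\xi_t}$ almost surely, where $\xi_t$ is a Lipschitz function of $(\xi_{t-1},z_t)$. The vector $\xi_t$ lies in a compact convex set $K_t$ with nonempty interior, of dimension at most $n_0$. The map $\xi\mapsto P^t_\xi$ is $C^2$ in total variation near $K_t$. On $K_t$ it is injective, has injective derivative, and its values are laws with uniformly randomized actions.

**Theorem 4** (Finite Samples)**.** *Let $a>n$. For almost every $\theta$ satisfying Assumption 1, if $\eta\to0$ and $N\eta^{a+d}\to\infty$, then $\mathbb E[J_{opt}-J(\hat\pi)]\to0$. If also Assumption 2 holds, $a>2n_0$ and $\eta=N^{-1/(a+d+2)}$, then for almost every such $\theta$,*

$$\mathbb E[J_{opt}-J(\hat\pi)]\le C\,N^{-1/(a+d+2)}, \tag{8}$$

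*where $C$ does not depend on $N$.*

For fixed width, the exponent does not involve the horizon. The constant depends on the environment, $H$, $\kappa$ and $\theta$. Some exponential dependence on $H$ is unavoidable in general POMDPs [24].

## V. Examples

**Finitely many hidden states.** With $S$ hidden states, $p_t$ is a mixture of $S$ fixed laws, whatever the sensor. Hence $n\le S-1$. Theorem 1 applies with $S+2$ neurons and Theorem 2 with $S$. For Tiger with a real-valued listening signal, four neurons suffice at every horizon. With finitely many observations $n=0$, so the interest lies in continuous observations.

**Linear-Gaussian systems.** Suppose the hidden state lies in $\mathbb R^k$ and the reward is a bounded Lipschitz function of the measurement and action. Then $p_t$ is Lipschitz in the Kalman mean, so $n\le k$.

**Noise-free systems.** Suppose the dynamics and measurements are Lipschitz functions of a state in $\mathbb R^k$, and the history determines that state. Again $n\le k$. The weak norm matters here, because the predictive laws can be mutually singular.

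**General smooth filters.** If $p_t$ is locally Lipschitz in the history, then $n\le(H-1)d$. The theorems still apply, but need not give any compression.

## VI. Conclusion

Training the memory forward in time and the decisions backward in time reaches a globally optimal policy from almost every random ESN. The width required is within three neurons of that of any information state with a Lipschitz decoder.

Our procedure differs from that of [1] in two respects. The initial weights are untied across layers, and the trained layers are nonparametric. We make no claim about simultaneous gradient steps on tied weights. A sampled version of Theorem 1, and explicit constants in (8), remain open.

---

**SUPPLEMENTARY MATERIAL**

## VII. Definitions

Fix $t$. In this section and in Lemma 2, $x_k$ denotes the state of the *initial* network run on $w$ from $x_t=x$. All gradients are in $x$.

For a function $\psi(z_{t+1},\dots,z_k,u_k)$, let $\bar\psi$ be its average over $u_k\in\mathscr U$. For the return objective put
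$$\rho_k=\prod_{j=t}^{k-1}|\mathscr U|\,\pi_j(u_j\mid x_j),$$
and for the likelihood objective put $\rho_k=1$. Both $\rho_k$ and $V_t$ are real-analytic in $(x,w,\theta)$.

**Definition 3** (Advantage Measures)**.** *Let $A_t=(A_{t,k})_{k=t}^{H-1}$ be the tuple of signed measures*
$$A_{t,k}(\psi)=\mathbb E[G\,(\psi-\bar\psi)\mid h_t].$$

Tuples carry the sum of the norms of their components. Rewards already received contribute nothing to $A_t$, so it is a Lipschitz linear function of $p_t$. Since $\bar\rho_{k+1}=\rho_k$, importance weighting and telescoping give

$$\mathbb E_\pi[G\mid h_t]=\mathbb E[G\rho_H\mid h_t]=\mathbb E[G\mid h_t]+\sum_{k=t}^{H-1}A_{t,k}(\rho_{k+1}). \tag{9}$$

The same identity holds for any continuation policy, with its own weights $\rho_k$.

**Definition 4** (Critical Points and Contrasts)**.** *For the likelihood objective, let $f(x;\nu)=\nu(V_t(x;\cdot))$. A contrast is a signed measure $\ell$ with $\ell(1)=0$ and $\ell(\psi)=\ell(\bar\psi)$ for all $k$ and all continuous $\psi(z_{t+1},\dots,z_k,u_k)$.*

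*For the return objective, let $f(x;\nu)=\sum_k\nu_k(\rho_{k+1})$. A contrast is a tuple $\ell$ in which each $\ell_k$ annihilates the functions that do not depend on $u_k$.*

*In both cases, $x$ is critical for $\nu$ if $\nabla f(x;\nu)=\kappa x$.*

Contrasts form a closed linear space. It contains the differences of predictive laws in the first case, and all advantage measures in the second.

When Algorithm 1 reaches time $t$, the later layers and all heads still have their initial values. So (5) says that $F_t(y)$ is critical for $\mathbb E[p_t\mid Y_t=y]$, or for $\mathbb E_\pi[A_t\mid Y_t=y]$, respectively.

**Definition 5** (Accidents)**.** *Let $T$ be a separable metric space, and split $\theta\in\mathbb R^M$ into ordered blocks $\theta_1,\theta_2,\dots$. Let $\mathcal G$ be a countable family of real functions $g(\tau,\theta)$, each analytic in $\theta$, such that $g$ and all its $\theta$-derivatives are locally Lipschitz on $T\times\mathbb R^M$. Block $i$ has an accident at $(\tau,\theta)$ if some $g\in\mathcal G$*

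1. *depends only on $\tau,\theta_1,\dots,\theta_i$,*
2. *vanishes at $(\tau,\theta)$, and*
3. *does not vanish identically when $\theta_i$ alone is varied.*

## VIII. Proofs of Main Results

We use two standard facts about Hausdorff dimension. Locally Lipschitz maps do not increase it, and $\dim(T\times\mathbb R^k)\le\dim T+k$.

**Lemma 1.** *For almost every $\theta$ and every $\tau\in T$, at most $\dim T$ blocks have an accident at $(\tau,\theta)$.*

*Proof.* Suppose $j>\dim T$ blocks have accidents. For each of them, analyticity provides a nonzero derivative of $g$ in the variables of that block. Take one of least order. Its order is positive, so it has the form $\partial\varphi_l/\partial\vartheta_l$, where $\vartheta_l$ is a coordinate of the block and $\varphi_l$ is a derivative of $g$ that vanishes at the point.

There are countably many possible choices of $(\varphi_l,\vartheta_l)_{l\le j}$. Fix one, and write $\theta=(\vartheta,\vartheta')$ with $\vartheta\in\mathbb R^j$. Let $\Omega$ be the set of $(\tau,\theta)$ at which $\varphi=(\varphi_1,\dots,\varphi_j)$ vanishes and every $\partial\varphi_l/\partial\vartheta_l$ is nonzero.

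By condition 1, the Jacobian $\partial\varphi/\partial\vartheta$ is triangular, so it is invertible on $\Omega$. Hence two points of $\Omega$ in a small neighborhood of a given point of $\Omega$ satisfy
$$c|\vartheta-\tilde\vartheta|\le|\varphi(\tau,\vartheta,\vartheta')-\varphi(\tau,\tilde\vartheta,\vartheta')|=|\varphi(\tilde\tau,\tilde\vartheta,\tilde\vartheta')-\varphi(\tau,\tilde\vartheta,\vartheta')|\le C\big(\mathrm{dist}(\tau,\tilde\tau)+|\vartheta'-\tilde\vartheta'|\big).$$

Countably many such neighborhoods cover $\Omega$. Its projection to $\mathbb R^M$ is therefore a countable union of Lipschitz images of subsets of $T\times\mathbb R^{M-j}$. This has dimension less than $M$, so it is null. □

**Lemma 2.** *Let $T$ be a separable metric space with $\dim T<a$. Let $\tau\mapsto(\nu_\tau,\ell_\tau)$ be locally Lipschitz, with each $\ell_\tau$ a nonzero contrast. For either objective and almost every $\theta\in\Theta$, no $(\tau,x)$ satisfies*

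$$\nabla f(x;\ell_\tau)=0,\qquad \nabla f(x;\nu_\tau)=\kappa x. \tag{10}$$

*Proof.* Introduce an extra parameter $\zeta\in\mathbb R^a$ and replace $\kappa x$ by $\kappa(x-\zeta)$. We show that a solution forces at least $2a$ accidents. Since $\dim(T\times\mathbb R^a)<2a$, Lemma 1 then excludes solutions for almost every $(\theta,\zeta)$.

The functions used below form a countable family. Each is a polynomial in $x$, the parameters, and integrals of analytic functions against $\ell_\tau$ or $\nu_\tau$ over a compact cube. They therefore have the regularity required in Definition 5.

*Step 1: isolate one head.* Write $\ell=\ell_\tau$. For the return objective, let $k$ be the last index with $\ell_k\ne0$. By (4) and the contrast property, $\ell_k(\rho_{k+1})=\ell_k(\rho_ks_k)$.

For the likelihood objective, let $k$ be the first index for which the marginal $\ell_k$ of $\ell$ on $(z_{t+1},\dots,z_{k+1})$ is nonzero. By minimality and the contrast property, $\ell$ annihilates all functions of $(z_{t+1},\dots,z_k,u_k)$. These include the log-normalizer of $q_k$.

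In both cases,

$$\nabla f(x;\ell)=v_0+\sum_{i=1}^aR_{k,i}v_i,\qquad v_i=\nabla\ell_k\big(\rho_k\tanh(\omega_{k,i}\cdot(x_k,y_k)+e_{k,i})\big), \tag{11}$$

and none of $v_0,\dots,v_a$ depends on $R_k$.

Split $T$ according to $k$ and treat each part separately. Order the parameter blocks as follows:

1. one block containing all parameters not listed below;
2. the incoming weights and bias of each unit of layers $t+1,\dots,k$, layer by layer;
3. the incoming weights and bias of each hidden unit of head $k$;
4. the scalars $R_{k,1},\dots,R_{k,a}$;
5. the scalars $\zeta_1,\dots,\zeta_a$.

*Step 2: each lost rank costs an accident.* For $t\le j\le k$, define the subspace
$$\mathcal S_j=\big\{\nabla\ell_k\big(\rho_j\,\psi(x_j,z_{j+1},\dots,z_k,y_k)\big):\ \psi\text{ smooth}\big\}\subseteq\mathbb R^a,$$
and put $\mathcal S_{k+1}=\mathrm{span}(v_1,\dots,v_a)$. Choose a smooth $\chi$ with $\ell_k(\chi)\ne0$, and multiply it by each coordinate of $x$. This shows that $\mathcal S_t=\mathbb R^a$.

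Regard the hidden units of head $k$ as layer $k+1$. Define the input $Z_j$ and weight $\varrho_j$ of layer $j$ by
$$Z_j=(x_{j-1},z_j),\quad\varrho_j=\rho_j\quad(j\le k),\qquad Z_{k+1}=(x_k,y_k),\quad\varrho_{k+1}=\rho_k.$$
Then $\mathcal S_{j-1}$ is spanned by the vectors

$$\nabla\ell_k(\varrho_j\,Z_j^\alpha\,\chi), \tag{12}$$

where $\alpha$ is a multi-index and $\chi$ is a monomial in $(z_{j+1},\dots,z_k,y_k)$, with $\chi=1$ when $j=k+1$. Indeed, $\varrho_j/\rho_{j-1}$ is a smooth positive function of $Z_j$ for $\theta\in\Theta$, polynomials are $C^1$-dense on compact boxes, and subspaces of $\mathbb R^a$ are closed.

Let $m_j$ be the number of accidents in layer $j$. We claim that

$$\dim\mathcal S_j\ge\min(\dim\mathcal S_{j-1},\ a-m_j). \tag{13}$$

Visit the units of layer $j$ in order. Keep a linearly independent list of vectors $\nabla\ell_k(\varrho_jX\chi)$, where $X$ is the output of a unit already visited. These vectors lie in $\mathcal S_j$.

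Suppose the list is shorter than $\dim\mathcal S_{j-1}$. Then some $v_\perp$ orthogonal to the list has nonzero inner product with a vector (12). Fix that $\alpha$ and $\chi$.

The next unit has output $X=X_0+\beta'\tanh(\omega\cdot Z_j+e)$. Here $(\omega,e)$ is its block, $X_0$ does not depend on this block, and $\beta'\in\{\beta,1\}$. At $\omega=0$,
$$\partial_e\partial_\omega^\alpha\big[v_\perp\cdot\nabla\ell_k(\varrho_jX\chi)\big]=\beta'\tanh^{(|\alpha|+1)}(e)\;v_\perp\cdot\nabla\ell_k(\varrho_jZ_j^\alpha\chi).$$
This is nonzero for some $e$, because $\tanh$ is not a polynomial.

Consequently, the Gram determinant of the list extended by $\nabla\ell_k(\varrho_jX\chi)$ does not vanish identically in $(\omega,e)$. It depends on no later block. At the actual weights, either it is nonzero and the list grows, or this block has an accident. This proves (13).

With $m=\sum_jm_j$, it follows that $v_1,\dots,v_a$ have rank at least $a-m$.

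*Step 3: the output weights.* At least $a-m$ indices $i$ satisfy $v_i\notin\mathrm{span}(v_{i+1},\dots,v_a)$. For each such $i$, choose a basis of that span from $v_{i+1},\dots,v_a$. Append $v_0+\sum_{l\le i}R_{k,l}v_l$ and take the Gram determinant.

This determinant depends on no block after $R_{k,i}$. It vanishes by (10) and (11). It is a quadratic in $R_{k,i}$ with positive leading coefficient. So each such block has an accident.

*Step 4: the extra parameter.* Each equation $\partial_if(x;\nu_\tau)-\kappa(x_i-\zeta_i)=0$ is an accident of block $\zeta_i$. The total is at least $m+(a-m)+a=2a$, as required.

It remains to remove $\zeta$. By Fubini's theorem, we can fix one $\zeta$ for which almost every $\theta$ admits no solution. Substitute $x_j=\tilde x_j+(1-\beta)^{j-t}\zeta$ for $j\ge t$, with $0^0=1$. Then $\tilde x_j$ obeys (2) and (3) with shifted biases, and the shifts depend only on $\zeta$ and the non-bias weights. This change is a volume-preserving bijection of $\Theta$, and it turns the modified equations into (10). □

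**Lemma 3.** *For almost every $\theta$ and each $t$, there is a Borel map $D_t$ for which the following holds $\mathbb P$-almost surely.*

*(a) Likelihood, $a>n$: $D_t(x)=p_t$ for every $x$ that is critical for $p_t$.*

*(b) Return, $a>n+2$: if $A_t\ne0$, then $D_t(x)=A_t/\|A_t\|$ for every $x$ that is critical for a positive multiple of $A_t$.*

*Proof.* By inner regularity, $p_t$ lies almost surely in a $\sigma$-compact set $\mathcal B$ with $\dim\mathcal B\le n$, consisting of laws with uniformly randomized actions.

(a) Call $(\theta,p)\in\Theta\times\mathcal B$ bad if $p$ shares a critical point with another $p'\in\mathcal B$. For fixed $p$, apply Lemma 2 with $T=\mathcal B\setminus\{p\}$, $\nu=p$ and $\ell=p'-p$. It shows that the bad $\theta$ form a null set.

The bad pairs are the projection of a $\sigma$-compact set of tuples $(\theta,p,p',x)$, so they form a Borel set. By Fubini's theorem, for almost every $\theta$ the pair $(\theta,p_t)$ is almost surely not bad.

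For such $\theta$, the relation "$x$ is critical for $p\in\mathcal B$" is $\sigma$-compact. Hence the set of $x$ related to exactly one $p$ is Borel, and this $p$ is a Borel function $D_t(x)$ on it. Put $D_t=0$ elsewhere.

(b) Let $\mathcal C$ consist of the positive multiples of the nonzero advantage measures arising from $\mathcal B$. It is $\sigma$-compact, and $\dim\mathcal C\le n+1$.

Call $(\theta,A)$ bad if, for some $c>0$, $cA$ shares a critical point with some $A'\in\mathcal C$ that is not a positive multiple of $A$. For fixed $A\in\mathcal C$, the pairs $\tau=(c,A')$ form a set of dimension at most $n+2<a$. Apply Lemma 2 with $\nu=cA$ and $\ell=A'-cA$. Conclude as in (a), relating $x$ to $A'/\|A'\|$ whenever $x$ is critical for $A'\in\mathcal C$. □

*Proof of Theorem 1.* While the heads have their initial values, $\mathbb P_\pi$ and $\mathbb P$ have the same null sets. We show by induction that the forward sweep gives, almost surely,

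$$A_t=\lambda_tD_t(x_t)\quad\text{with a random }\lambda_t\ge0. \tag{14}$$

For $t=0$ this holds with $D_0$ constant, since $A_0$ is deterministic. Assume it at $t-1$. For $k\ge t$, the tower property gives
$$A_{t-1,k}(dz_t,\cdot)=\mathbb P(dz_t\mid h_{t-1})\,A_{t,k}(\cdot).$$

Disintegrate the components $k\ge t$ of $D_{t-1}(x)$ as $\mu(x;dz)\,\hat A(x,z)$. Here $\mu$ is the $z$-marginal of the sum of their total variation measures. A finite kernel between Borel spaces admits a jointly Borel disintegration [25, Ch. 1], so $\hat A$ can be taken Borel.

Comparing the two decompositions gives
$$\lambda_{t-1}\,\mu(x_{t-1};dz_t)=\|A_t\|_{TV}\,\mathbb P(dz_t\mid h_{t-1}).$$
Uniqueness of disintegration then gives $A_t=\|A_t\|_{TV}\,\hat A(Y_t)$ almost surely. Therefore
$$\mathbb E_\pi[A_t\mid Y_t]=\mathbb E_\pi\big[\|A_t\|_{TV}\mid Y_t\big]\,\hat A(Y_t).$$

On $\{A_t\ne0\}$ this is almost surely a positive multiple of $A_t$. Since $x_t$ is critical for it, Lemma 3(b) gives (14). On $\{A_t=0\}$, take $\lambda_t=0$.

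We turn to the backward sweep. Let $Q_t^*(h_t,u)$ be the largest conditional expectation of $G$ over continuations that start with $u$. By (9),
$$Q_t^*(h_t,u)=\mathbb E[G\mid h_t]+\sigma_u(A_t),$$
where $\sigma_u$ is a supremum of linear functionals and is thus positively homogeneous. It is Borel, because the supremum may be restricted to a countable dense set of continuous policies. By (14),

$$Q_t^*(h_t,u)=\mathbb E[G\mid h_t]+\lambda_t\,\sigma_u(D_t(x_t)). \tag{15}$$

Suppose the rules after time $t$ already act optimally $\mathbb P$-almost surely. The rules up to time $t$ still have full support, and $u_t$ depends on $h_t$ only through $x_t$. The quantity in (6) therefore equals $\mathbb E_\pi[Q_t^*(h_t,u)\mid x_t]$. By (15), this is a term free of $u$ plus
$$\mathbb E_\pi[\lambda_t\mid x_t]\,\sigma_u(D_t(x_t)).$$

On $\{\lambda_t>0\}$ the first factor is almost surely positive, so the greedy action maximizes $Q_t^*(h_t,\cdot)$. On $\{\lambda_t=0\}$ every action does. Backward induction gives $J(\pi)=J_{opt}$. □

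*Proof of Theorem 2.* The law $p_0$ is deterministic. Suppose $p_{t-1}$ is almost surely a Borel function of $x_{t-1}$. Then $(z_t,w)$ is conditionally independent of $h_{t-1}$ given $x_{t-1}$. Hence the conditional law of $w$ given $Y_t$ equals its conditional law given $h_t$, which is $p_t$.

Thus $x_t$ is almost surely critical for $p_t$, and Lemma 3(a) gives $p_t=D_t(x_t)$. In particular $A_t$ is a function of $x_t$, and the backward argument above applies with $\lambda_t=1$. □

*Proof of Corollary 1.* The union over $t$ of the sets $\mathcal B$ is $\sigma$-compact and has dimension at most $n$. The proof of Lemma 3(a), applied to the fixed network, gives one decoder $D$ for all times.

Since $p_{t-1}$ determines the whole future, the induction of Theorem 2 applies. It gives $x_t=\Gamma(p_t)$ and $p_t=D(x_t)$, where $\Gamma$ is the selection rule. Disintegration expresses $p_t$ as a fixed Borel function of $(p_{t-1},z_t)$, so the recursion is time-invariant.

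The state therefore follows a discounted Borel Markov decision process with finite actions and bounded rewards. Its Bellman fixed point also solves the Bellman equation on histories almost surely, so the greedy stationary policy is optimal. □

*Proof of Theorem 3.* Take $H=2$ and $d=n$. Let $o_1=\xi$ be uniform on $[-1,1]^n$, viewed as a torus. Regardless of the actions, let $o_2$ have density proportional to
$$1+\frac1{2n}\sum_{i=1}^n\cos\big(\pi(o_{2,i}-\xi_i)\big).$$
The map $\xi\mapsto p_1$ is a smooth embedding of the torus, so the predictive dimension is $n$.

On an open set of weights with small $R_{1,i}$, we have $\|\nabla^2V_1\|\le\kappa/2$ everywhere. Then (5) has a unique solution $x_1=\Gamma(\xi)$, and $\Gamma$ is a smooth map from the torus to $\mathbb R^n$. For $x_1$ to be an information state, $\Gamma$ must be injective on a set of full measure.

If the derivative of $\Gamma$ is everywhere singular, the constant rank theorem rules this out on an open set of maximal rank. Otherwise, Sard's theorem gives a regular value in the image. Since $\Gamma$ is not surjective, its degree modulo two is zero, so that value has at least two preimages. Two disjoint open sets are then mapped diffeomorphically onto the same set, which again rules it out. □

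The last lemma adapts the usual analysis of partitioning estimates [26, Ch. 4] to perturbed inputs.

**Lemma 4.** *Let $(Y_j,Y_j^*,\epsilon_j,\Delta_j)$, $0\le j\le N$, be i.i.d., with $|\epsilon_j|\le C$ and $\mathbb E[\epsilon_j\mid Y_j]=0$. Partition the range of $Y_j$ into $K$ cells of diameter at most $C\eta$. Let $I$ be the set of $j\ge1$ for which $Y_j$ lies in the cell of $Y_0$, and write $\mathrm{av}$ for the average over $I$. Let the function $g$ and the estimate $\hat g$ be bounded by $C$. Suppose that, whenever $I\ne\emptyset$,*

$$|\hat g-g(Y_0^*)|\le C\big(|\mathrm{av}\,\epsilon_j|+\mathrm{av}\,|g(Y_j^*)-g(Y_0^*)|+\mathrm{av}\,|\Delta_j|\big). \tag{16}$$

*Then for every $\Lambda$-Lipschitz function $\tilde g$, with $C'$ depending only on $C$,*

$$\|\hat g-g(Y_0^*)\|_2\le C'\Big(\sqrt{K/N}+\|\Delta_0\|_2+\|(g-\tilde g)(Y_0^*)\|_2+\Lambda\eta+\Lambda\|Y_0-Y_0^*\|_2\Big). \tag{17}$$

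*Proof.* A binomial variable $B$ with parameters $(N,q)$ has $\mathbb E(1+B)^{-1}\le1/(Nq)$. Summing over cells gives $\mathbb E(1+|I|)^{-1}\le K/N$. Given the cell labels, the $\epsilon_j$ are independent and centered. So the noise and the event $I=\emptyset$ together contribute $O(\sqrt{K/N})$.

Given the labels, each sample in $I$ has the same law as sample $0$. Hence for any function $X$ of a sample, $\|\mathbf 1_{I\neq\emptyset}\,\mathrm{av}\,|X_j|\|_2\le\|X_0\|_2$. Apply this to $\Delta$, to $(g-\tilde g)(Y^*)$ and to $Y-Y^*$. Finish with $|Y_j-Y_0|\le C\eta$ for $j\in I$ and the triangle inequality. □

*Proof of Theorem 4.* By Assumption 1, the eigenvalues of $\nabla^2\Psi_t$ lie in $[-3\kappa/2,-\kappa/2]$ on the unit ball, and $\nabla\Psi_t$ points inward on its boundary. So for every probability law $p$, the function $p(\Psi_t)$ has a unique maximizer $\Gamma_t(p)$ in the ball. It is critical for $p$, and

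$$\tfrac\kappa2\,|x-\Gamma_t(p)|\le|p(\nabla\Psi_t(x;\cdot))|\le\tfrac{3\kappa}2\,|x-\Gamma_t(p)|\qquad(|x|\le1). \tag{18}$$

In particular, $\Gamma_t$ is Lipschitz in total variation. By Theorem 2, $x_t^*=\Gamma_t(p_t)$ is an information state. Let $F_t^*$ be its recursion and $Q_t$ its optimal action-value functions for the discounted rewards from time $t$ on.

*Consistency.* Condition on all earlier fits, and let sample $0$ be an independent test episode. Each fit has $O(\eta^{-a-d})$ cells.

For a forward fit, apply Lemma 4 with
$$Y=(\hat x_{t-1},z_t),\quad Y^*=(x^*_{t-1},z_t),\quad g=F_t^*,\quad\epsilon=\nabla\Psi_t(x_t^*;w),\quad\Delta=0.$$
The noise is centered given $h_t$. Condition (16) follows from (18) for the empirical law in the cell, together with the Lipschitz bound on $\nabla\Psi_t$.

For a backward fit, take $Y=(\hat x_t,u_t)$, $Y^*=(x_t^*,u_t)$, $g=Q_t$, and
$$\epsilon=r_t+\gamma\max_uQ_{t+1}(x^*_{t+1},u)-Q_t(Y^*),$$
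$$\Delta=\gamma\max_u\hat Q_{t+1}(\hat x_{t+1},u)-\gamma\max_uQ_{t+1}(x^*_{t+1},u).$$
The noise is centered given $(h_t,u_t)$. Since actions are uniform, $\|\Delta\|_2$ is at most $|\mathscr U|^{1/2}$ times the error of the fit at $t+1$.

The law of each $Y^*$ does not depend on $N$, and Lipschitz functions are dense in its $L^2$ space. Induction over the fits in (17) therefore shows that every error tends to zero. The performance difference identity and $\mathbb P_{\hat\pi}\le|\mathscr U|^H\mathbb P$ give

$$\mathbb E[J_{opt}-J(\hat\pi)]\le2|\mathscr U|^H\sum_{t=0}^{H-1}\mathbb E\max_u|\hat Q_t(\hat x_t,u)-Q_t(x_t^*,u)|\longrightarrow0. \tag{19}$$

*Rate.* Under Assumption 2, fix $t$ and drop it from $P^t_\xi$. Let $T$ be the set of $(\xi,v,s)$ with $|v|=1$, $s\ge0$ and $\xi,\xi+sv\in K_t$. It is compact, with dimension at most $2n_0<a$. Put
$$\nu_\tau=P_\xi,\qquad\ell_\tau=\int_0^1\partial_vP_{\xi+\lambda sv}\,d\lambda.$$
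These maps are Lipschitz. Each $\ell_\tau$ is a contrast, being a difference quotient or a limit of such quotients. It is nonzero because $P$ and its derivative are injective.

By Lemma 2 and compactness, for almost every $\theta$ there is $c>0$ such that $|\nabla f(\Gamma_t(P_\xi);\ell_\tau)|\ge c$ on $T$. For $x=\Gamma_t(P_\xi)$ and $x'=\Gamma_t(P_{\xi'})$, (18) now gives
$$c\,|\xi-\xi'|\le|(P_{\xi'}-P_\xi)(\nabla V_t(x;\cdot))|=|P_{\xi'}(\nabla\Psi_t(x;\cdot))|\le\tfrac{3\kappa}2|x-x'|.$$

Thus $\xi_t$ and $x_t^*$ are Lipschitz functions of each other. It follows that $F_t^*$ agrees almost surely with a Lipschitz map. So does $Q_t$, which is a supremum of uniformly bounded linear functionals of $p_t$ and hence Lipschitz in total variation.

Take Lipschitz extensions of these maps as $\tilde g$ in (17). Every fit then has error $O\big(\eta+(N\eta^{a+d})^{-1/2}\big)$, and (19) gives (8). □
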